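# A Quadratic Threshold for Model-Independent Generation from Low Rank Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Golowich, Liu and Shetty showed that a language model of low logit rank can answer a prompt through a linear combination of its logits on other prompts. Their coefficients are fitted by querying that model on that prompt. We determine when this fitting can be dropped. Say that a dictionary of prompts *covers* a target if one coefficient vector works for every model of logit rank at most $d$, with no bound on the logits.

We prove a threshold at prompt length $n=d^2/4$, as $d\to\infty$. Below it, a dictionary of $m$ prompts covers at most $(1+o(1))m$ targets, among those that never repeat a phrase $d^{1/1000}$ times in a row. Above it, a random dictionary containing an $e^{-\Omega(n/\log n)}$ fraction of all prompts covers almost all of them. Without the condition on repetition, the first statement holds up to length $d^2/\mathrm{polylog}\,d$.

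Dually, consider time-invariant input switched affine networks with arbitrarily many heads. Head dimension $(2+o(1))\sqrt T$ is necessary and sufficient to approximate, in total variation on $T$ tokens, every model whose next-token probabilities are bounded away from one. Head dimension $\tilde O(\sqrt T)$ suffices for every model.

## 1 Introduction

Language models trained separately often share linear structure. Some of it is learned from language, and some may be forced on any model with a small state. To interpret an experiment that finds shared structure, one needs to know how much is forced.

Golowich, Liu and Shetty (2025a) give a setting in which this question is precise. They arrange a model's logits in a matrix indexed by histories and futures, and find that it is close to low rank. Their procedure LINGEN writes the row of a target prompt as a combination of other rows, which may belong to nonsensical prompts. It then generates from the target while querying only those other prompts.

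Computing the combination still requires queries to the target. They observe, however, that linear relations between histories are similar across models, and they suggest computing the coefficients on a different model. The strongest version of this idea is a combination that works for all low rank models at once. It could be computed with no queries, and an input filter would never see the target.

### 1.1 Relations Shared by All Low Rank Models

Such combinations exist. Cut a prompt into $2d$ distinct blocks $u_1,\dots,u_{2d}$ of equal length. By the theorem of Amitsur and Levitzki (1950), every model $M$ of logit rank $d$ satisfies

$$\sum_{\pi\in S_{2d}}\operatorname{sgn}(\pi)\,L_M[\,\cdot\mid u_{\pi(1)}\cdots u_{\pi(2d)}\,f\,]=0$$

for every future $f$. So a typical prompt of length $O(d\log d)$ can already be simulated by its own shuffles.

This identity spends $(2d)!-1$ prompts to simulate one. LINGEN is useful because a single dictionary serves many more targets than it contains. We ask when low rank alone provides such a dictionary.

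> For prompts without long repetitions, a model-independent dictionary starts to beat memorization at length $d^2/4$.

### 1.2 Our Contributions

**A lower bound for every dictionary.** Evaluate a set of words of length $n\le(1/4-\eta)d^2$ on generic $d\times d$ matrices. If the words have no long repetitions, we show that deleting a vanishing fraction of them leaves a linearly independent set (Theorem 3.1). The set and the alphabet are otherwise arbitrary. The bound therefore applies to sparse, structured sets such as natural text. If repetitions are allowed, we lose only a polylogarithmic factor in $n$.

**A matching construction.** For $n\ge(1/4+\eta)d^2$, the words span a space whose dimension is an $e^{-\Omega(n/\log n)}$ fraction of their number. Random nonsense then covers almost every prompt (Theorem 3.2). Near the threshold the dictionary we obtain is still exponentially large, so it is not a practical attack.

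**Representation power.** Golowich et al. turn a time-varying input switched affine network (ISAN) into a time-invariant one by multiplying its dimension by the horizon $T$. We ask how small the diagonal blocks of a time-invariant ISAN can be when their number is unrestricted. For approximation in total variation of models with next-token probabilities bounded away from one, the answer is $(2+o(1))\sqrt T$ (Theorem 3.3). The construction may use exponentially many blocks, and the lower bound holds for any number.

### 1.3 Related Work

**Low logit rank.** ISANs are due to Foerster et al. (2017). Their link to low rank is the classical realization theorem for weighted automata (Carlyle and Paz, 1971; Fliess, 1974). Golowich et al. (2025b) learn approximately low rank models from logit queries, again with coefficients that depend on the model. Walker et al. (2025) study the expressivity of block-diagonal linear recurrences.

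**Identities of matrices.** The published guarantees we know for arbitrary sets of words concern exact independence. It holds for lengths below $2d$ (Amitsur and Levitzki, 1950) and for sets of at most $2^{d-1}$ words (Arvind et al., 2016). Both give head dimension linear in $T$. The identity above shows that exact independence fails by length $O(d\log d)$, whereas our guarantee extends to quadratic length. De Lazzari et al. (2022) ask for the dimension of the span of traces of words, which is the cyclic version of our question for the set of all words.

**The constant $1/4$.** A Plancherel-random Young diagram with $n$ boxes has about $2\sqrt n$ rows (Logan and Shepp, 1977; Vershik and Kerov, 1977). For words whose letters are all distinct, our threshold follows from this fact and the work of Razmyslov (1974) and Procesi (1976). The same mechanism appears in quantum color coding (Hayashi et al., 2005). Berenstein and Yan (2023) use the limit shape to locate a transition at $d^2/4$ in the count of all invariants of two matrices. Our upper bound on the dimension is a rigorous calculation of that kind.

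The main new step is the lower bound for arbitrary sets of words with repeated letters. It uses moments of Jucys–Murphy elements, as Okounkov (2000) did for Plancherel measure. As in Füredi and Komlós (1981), we count the leading terms carefully and the rest crudely.

## 2 Setup and Notation

The alphabet $\Sigma$ has size $q\ge2$. A model $M$ assigns a positive next-token distribution to each $h\in\Sigma^*$, and $L_M[\cdot\mid h]$ denotes its mean-centered logits.

Following Definition 4.1 of Golowich et al. (2025a), $M$ has *logit rank at most $d$* if the matrix with entries $L_M[z\mid hf]$ has rank at most $d$. Its rows are all histories $h\in\Sigma^*$, of all lengths, and its columns are all pairs $(f,z)$.

For $d\times d$ matrices $(A_z)_{z\in\Sigma}$, write $A_w=A_{w_1}\cdots A_{w_n}$. An *ISAN of dimension $d$* has logits $xA_wB$ after the history $w$, where $x$ is a row vector and $B\in\mathbb R^{d\times\Sigma}$. A *multi-head ISAN of head dimension $d$* adds the logits of finitely many such networks.

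Given a finite dictionary $H\subset\Sigma^*$ and $v\in\mathbb R^H$, LINGEN extends the text $f$ generated so far by a token drawn from $\mathrm{softmax}\big(\sum_{g\in H}v_gL_M[\cdot\mid gf]\big)$.

**Definition 2.1 (Covering).** $H$ *$d$-covers* a prompt $h$ if there is one $v\in\mathbb R^H$ such that, for every $M$ of logit rank at most $d$, the first token of LINGEN is within total variation $1/3$ of $\Pr_M[\cdot\mid h]$.

Let $(X_z)_{z\in\Sigma}$ be $d\times d$ matrices whose entries are distinct commuting variables. The weak requirement in Definition 2.1 is equivalent to an exact one.

**Lemma 2.2 (Covering Is Linear Dependence).** *$H$ $d$-covers $h$ if and only if $X_h\in\operatorname{span}_{\mathbb R}\{X_g:g\in H\}$. In that case some $v$ makes LINGEN exact, for continuations of every length and every model of logit rank at most $d$.*

**Definition 2.3 (Rank of a Set of Prompts).** For $S\subseteq\Sigma^n$, let $\mathrm{rk}_d(S)=\dim\operatorname{span}_{\mathbb R}\{X_w:w\in S\}$.

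This quantity is nondecreasing in $d$. Let $V_d(n)$ be the span of all functions $w\mapsto xA_wy$ on $\Sigma^n$, in dimension $d$. A vector $(c_w)$ is orthogonal to $V_d(n)$ exactly when $\sum c_wX_w=0$. Hence $\mathrm{rk}_d(S)$ is also the dimension of the restriction of $V_d(n)$ to $S$.

**Definition 2.4 (Repetition).** A word is *$R$-free* if it has no contiguous subword $u^j$ with $u$ nonempty and $j\ge R$.

Logarithms are natural. No constant depends on $q$, and we have not tried to optimize the exponents $1/1000$ and $6$ below.

## 3 Theoretical Results

We state the results here and defer the proofs to Appendix A.

### 3.1 The Rank of a Set of Prompts

**Theorem 3.1 (Main Theorem).** *Fix $\eta\in(0,1)$.*

*(a) Let $T$ be sufficiently large, $n<T$ and $d\ge(2+\eta)\sqrt T$. Every set $S\subseteq\Sigma^n$ of $T^{1/1000}$-free words satisfies $\mathrm{rk}_d(S)\ge(1-T^{-10})|S|$.*

*(b) There is an absolute constant $C$ with the following property. Let $T\ge2$, $n<T$, $\varepsilon\in(0,1/2]$ and $d\ge C\sqrt T\log^6(T/\varepsilon)$. Every set $S\subseteq\Sigma^n$ satisfies $\mathrm{rk}_d(S)\ge(1-\varepsilon)|S|$.*

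*(c) There is $c_\eta>0$ such that, for large $n$ and $d\le(2-\eta)\sqrt n$, we have $\mathrm{rk}_d(\Sigma^n)\le e^{-c_\eta n/\log n}q^n$.*

The idea behind (a) and (b) is to represent each word by a unit vector in the group algebra of a symmetric group. Relations among words live on Young diagrams with more than $d$ rows. It therefore suffices to show that each individual word puts little weight on those diagrams, which is why $S$ can be arbitrary. We bound that weight by counting the ways to cut a word into pieces and reorder them into the same word.

### 3.2 Model-Independent Generation

**Theorem 3.2 (Threshold for LINGEN).** *Fix $\eta\in(0,1/4)$ and let $d$ be sufficiently large.*

*(a) If $n\le(1/4-\eta)d^2$, every dictionary $H$ $d$-covers at most $(1+d^{-10})|H|$ of the $d^{1/1000}$-free prompts of length $n$.*

*(b) If $n\le d^2/(C'\log^{12}d)$, for an absolute constant $C'$, the same bound holds for all prompts of length $n$.*

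*(c) If $n\ge(1/4+\eta)d^2$, put $\xi=e^{-c'_\eta n/\log n}$ for a suitable $c'_\eta>0$. Some dictionary of at most $\xi q^n$ prompts $d$-covers all of $\Sigma^n$. A dictionary of $\lceil\xi q^n\rceil$ independent uniform prompts $d$-covers an expected fraction at least $1-\xi$.*

In (a) the dictionary itself is unrestricted. It may contain repetitive prompts, nonsense, and prompts of any length. In this range, a small dictionary that transfers between models must rely on more than their low logit rank.

### 3.3 Representation Power

**Theorem 3.3 (Optimal Head Dimension).** *Fix $\eta,\beta\in(0,1)$ and let $T$ be sufficiently large. Distances refer to the first $T$ tokens.*

*(a) Every model whose next-token probabilities are all at most $\beta$ is within total variation $1/T$ of a multi-head ISAN of head dimension $\lceil(2+\eta)\sqrt T\rceil$.*

*(b) For $\varepsilon\in(0,1/2]$, every model is within total variation $\varepsilon$ of a multi-head ISAN of head dimension $O(\sqrt T\log^6(T/\varepsilon))$.*

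*(c) Some binary model with next-token probabilities in $[0.1,0.9]$ is at total variation at least $1/6$ from every multi-head ISAN of head dimension at most $(2-\eta)\sqrt T$.*

Part (a) applies in particular to every model whose logits are bounded by a constant.

## 4 Conclusions

Low logit rank forces some linear relations among prompts at nearly linear length. Such relations remain rare, inside every set of prompts, until nearly quadratic length. We leave three questions open.

- Does the constant $1/4$ hold for sets of highly repetitive prompts? For these we locate the threshold only up to a polylogarithmic factor.
- Where is the threshold if the coefficients need only work approximately, and only for models with bounded logits? Lemma 2.2 uses the freedom to rescale logits.
- For a time-varying ISAN of small dimension, how does the number of heads trade off against their dimension?

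## A Deferred Proofs

### A.1 Covering Is Linear Dependence

We first recall why the models of logit rank at most $d$ are exactly the ISANs of dimension $d$. The rows of the logit matrix span a space of dimension at most $d$. Restricting a row to the futures that begin with $z$ is a linear map sending the row of $h$ to the row of $hz$, and this defines $A_z$. Evaluation at the empty future defines $B$. Conversely, after centering the rows of $B$, an ISAN has the factorization $L_M[\cdot\mid hf]=(xA_h)(A_fB)$.

*Proof of Lemma 2.2.* If $X_h=\sum_gv_gX_g$, then $xA_hA_fB=\sum_gv_g\,xA_gA_fB$ for every ISAN and every $f$. So LINGEN is exact.

Conversely, let $v$ satisfy Definition 2.1. Take invertible matrices $A_z$ and put $F=\sum_gv_gA_g$. Consider the ISAN that gives one fixed token the logit $xA_wy$ and all other tokens the logit $0$. The true logit of that token after $h$ is $xA_hy$, and LINGEN uses $xFy$. If one of these numbers tends to $0$ and the other to $+\infty$, the total variation tends to $1-1/q>1/3$. This is forbidden, which has three consequences.

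First, $xA_hy=0$ implies $xFy=0$, since otherwise we could rescale $y$. So $Fy$ is a multiple of $A_hy$ for every $y$, and hence $F=c(A)A_h$ for a scalar $c(A)$.

Second, $c(A)$ is bounded. Otherwise we could take $xA_hy=\operatorname{sgn}(c)|c|^{-1/2}$ with $|c|\to\infty$. Write each $A_z$ as a product of a lower unitriangular, an invertible diagonal and an upper unitriangular matrix. Then $c(A)=\operatorname{tr}(FA_h^{-1})/d$ is a bounded Laurent polynomial in their entries, so it is a constant $c$. Such products are dense, and therefore $\sum_gv_gX_g=cX_h$.

Third, $c\ne0$, since otherwise we could let $xA_hy\to+\infty$ while $xFy=0$. ∎

### A.2 From Relations to Permutations

Let $N=n+1$, let $S_N$ permute $\{0,\dots,n\}$, and let $\sigma(i)=i+1\bmod N$. We take the permutations as an orthonormal basis of $\mathbb R[S_N]$. Let $I_d$ be the sum of the isotypic components whose Young diagrams have more than $d$ rows. We use three published results.

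**Fact A.1 (Razmyslov, 1974; Procesi, 1976).** Let $\mathrm{Tr}_\pi$ be the product, over the cycles $(i_1\,i_2\cdots)$ of $\pi$, of $\operatorname{tr}(Y_{i_1}Y_{i_2}\cdots)$. Then $\sum a_\pi\mathrm{Tr}_\pi$ vanishes for all $d\times d$ matrices $Y_0,\dots,Y_n$ if and only if $\sum a_\pi\pi\in I_d$.

**Fact A.2 (Jucys, 1974).** Let $J_i=\sum_{a<i}(a\;i)$. The element $\sum_iJ_i^k$ is central. It acts on the representation with diagram $\lambda$ by the sum, over the boxes of $\lambda$, of $(\text{column}-\text{row})^k$.

**Fact A.3 (Goulden and Jackson, 2009).** Take a permutation of $m\ge2$ points with cycle lengths $\alpha_1,\alpha_2,\dots$, including fixed points, and choose any one point $i$. Let $a_k$ count its factorizations into $k$ transpositions $(a\;i)$ in which every $a\ne i$ occurs. Then

$$\sum_ka_k\frac{t^k}{k!}=\frac{(2\sinh(t/2))^{m-2}}{m!}\prod_j2\sinh(\alpha_jt/2).$$

For even $k\ge2$, define

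$$Z=d^{-k}\sum_iJ_i^k=\sum_\tau\zeta(\tau)\,\tau .$$

Give each $w\in\Sigma^n$ a new symbol at position $0$. A *symmetry* of $w$ is a permutation $\varphi\in S_N$ with $w_{\varphi(i)}=w_i$ for all $i$. Write $\tau_\varphi=\sigma^{-1}\varphi^{-1}\sigma\varphi$, and set

$$\Delta(w)=\sum_{\varphi\text{ a symmetry of }w}\zeta(\tau_\varphi).$$

**Lemma A.4 (Trace Bound).** *For every $S\subseteq\Sigma^n$, we have $|S|-\mathrm{rk}_d(S)\le\sum_{w\in S}\Delta(w)$.*

*Proof.* Words with different letter counts have different multidegrees, so we may assume that the words of $S$ are anagrams of one word $\omega$. Let $G_w=\{g\in S_N:\omega_{g(i)}=w_i\text{ for all }i\}$. These sets are disjoint, they have a common size $m$, and their elements fix $0$. The map $g\mapsto g\sigma g^{-1}$ is injective on permutations fixing $0$. Hence the vectors

$$e_w=m^{-1/2}\sum_{g\in G_w}g\sigma g^{-1}$$

are orthonormal.

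Suppose $\sum c_wX_w=0$. Substitute $X_z=\sum_{i:\omega_i=z}Y_i$, keep the multilinear part, multiply by $Y_0$ and take the trace. This gives $\sum_wc_w\sum_{g\in G_w}\mathrm{Tr}_{g\sigma g^{-1}}=0$. Setting $Y_i=X_{\omega_i}$ for $i\ge1$, with $Y_0$ arbitrary, reverses the implication. By Fact A.1,

$$\sum c_wX_w=0\iff\sum c_we_w\in I_d.\tag{1}$$

By Fact A.2, multiplication by $Z$ is positive semidefinite. It is at least the identity on $I_d$, because a diagram with more than $d$ rows has a box with column minus row equal to $-d$. By (1), the span of $\{e_w:w\in S\}$ meets $I_d$ in dimension $|S|-\mathrm{rk}_d(S)$. That dimension is therefore at most $\sum_{w\in S}\langle e_w,Ze_w\rangle$.

Finally, $\zeta$ is a class function. Substituting $\varphi=g'^{-1}g$ gives

$$\langle e_w,Ze_w\rangle=\frac1m\sum_{g,g'\in G_w}\zeta\big(g\sigma^{-1}g^{-1}\,g'\sigma g'^{-1}\big)=\Delta(w).\qquad∎$$

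**Lemma A.5 (Coefficients of $Z$).** *Suppose $k^2\le d$ and $\rho\ge\sqrt N$. Let $\tau$ move $s$ points and have $c$ nontrivial cycles. If $s>k+1$, then $\zeta(\tau)=0$. Otherwise*

$$0\le\zeta(\tau)\le3d^2\exp\Big(-k+\frac{2\rho k}{d}\Big(1+\frac{k^2}{d^2}\Big)\Big)\,\rho^{-s}\Big(\frac{4k^2}{d}\Big)^c.$$

*Proof.* A term of $J_i^k$ involves a set of at most $k+1$ points, whose maximum is $i$. If the term equals $\tau$, this set consists of the points moved by $\tau$ and some number $f$ of others.

Put $t=k/d$ and $\theta=2\sinh(t/2)$. Let $\alpha_1,\dots,\alpha_c$ be the nontrivial cycle lengths of $\tau$. The series in Fact A.3 has nonnegative terms, so

$$\zeta(\tau)\le\frac{k!}{(td)^k}\,\theta^{-2}\prod_{j=1}^c2\sinh(\alpha_jt/2)\;\sum_{f\ge0}\binom{N-s}{f}\frac{\theta^{s+2f}}{(s+f)!}.$$

The last sum is at most

$$\rho^{-s}\sum_f\frac{(\theta\rho)^f}{f!}\frac{(\theta\rho)^{s+f}}{(s+f)!}\le\rho^{-s}e^{2\theta\rho}.$$

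Since $\alpha_jt\le2k^2/d\le2$, each factor in the product is at most $2\alpha_jt\le4k^2/d$. To finish, use $t\le\theta\le t(1+t^2)$ and $k!/k^k\le3\sqrt k\,e^{-k}$. ∎

### A.3 Rearrangements of a Word

Append a second new symbol to $w$ at position $n+1$, and let every symmetry fix that position.

A *rearrangement* is a symmetry $\varphi$ together with a partition of $\{0,\dots,n+1\}$ into consecutive intervals $P_0,\dots,P_s$, called *pieces*, on each of which $\varphi$ is a translation. We write $\delta(P)$ for the translation of $P$. The two end pieces have translation $0$.

There are $s$ *source cuts* between consecutive pieces, and $s$ *target cuts* between consecutive images. The location of a cut is the position just before it. A source cut is *idle* if the two pieces beside it have the same translation.

Define a multigraph $\Gamma$ on the $2s$ cuts. Each piece contributes a *straight edge* from its left source cut to its left target cut, and another from its right source cut to its right target cut. An end piece contributes only one edge. Every cut has degree two, so $\Gamma$ is a union of loops. Let $c$ be their number.

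Each symmetry $\varphi$ has a unique partition with no idle cuts. Its source cuts are the points moved by $\tau_\varphi$. Two steps in $\Gamma$ lead from the source cut $a$ to the source cut $\varphi^{-1}(\varphi(a)+1)-1=\tau_\varphi(a)$. For this partition, $s$ and $c$ are therefore the parameters of $\tau_\varphi$ in Lemma A.5.

Repetition enters the counts only through the following fact.

**Fact A.6 (Spacing).** *In an $R$-free word, with $R\ge2$ an integer, distinct occurrences of a word of length $\ell$ start more than $\ell/R$ apart.*

*Proof.* Occurrences at distance $p\le\ell/R$ give that word period $p$. It then begins with an $R$-th power. ∎

### A.4 The Sharp Lower Bound

In this section $T$ is large, $n<T$, $K=\lceil T^{1/1000}\rceil$, and $w$ is $K$-free. Note that $T\le K^{1000}\le2T$. Call a piece *tiny* if its length is less than $K^{500}$.

Lemma A.5 gives each cut a weight of $T^{-1/2}$. One family of symmetries can use all of this allowance: cycling $r$ isolated copies of a letter makes $2r$ cuts and can be done in up to $T^r$ ways. Losing even a constant factor per cut on this family would spoil the constant $2$. We therefore count it separately.

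**Definition A.7 (Relays).** A piece $Q$, other than an end piece, is a *relay* if all of the following hold:

1. $Q$ is tiny, and its two source neighbors are not.
2. These neighbors have the same translation $\delta$.
3. The interval $Q+\delta$, called the *slot* of $Q$, is the image of a single piece.
4. The word $w$ reads the same on $Q$ and on $Q+\delta$.

A rearrangement is *reduced* if it has no relay and every idle cut borders a tiny piece.

**Lemma A.8 (Reduced Rearrangements Are Few).** *For $s\le\log^3T$, there are at most $T^{0.47s+0.3c+7}$ reduced rearrangements with $s$ source cuts and $c$ loops.*

*Proof.* The case $s=0$ is trivial. Otherwise fix the *type*, which consists of the order of the images and the number $e(P)=\lfloor\log_K|P|\rfloor$ for each piece. There are at most $s!\,1001^{s+1}$ types.

We reveal the locations of all $2s$ cuts one base-$K$ digit at a time. At step $j=999,\dots,0$ we know $\lfloor a/K^{j+1}\rfloor$ for every location $a$, and we count the possibilities for the values $\lfloor a/K^j\rfloor$. At this step, call a piece *short* if $e(P)\le j-2$, *long* if $e(P)\ge j+3$, and *medium* otherwise. The two end pieces always count as medium.

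*Translations.* A long piece contains a known interval of length at least $K^{j+3}-2K^{j+1}$. Its translation lies in a known window of width $2K^{j+1}$. By Fact A.6, the translation is already determined. For each medium piece we reveal $\lfloor\delta(P)/K^j\rfloor$, which has $O(K)$ possibilities.

*Loops.* Form a graph $\Gamma_j$ from $\Gamma$ by replacing the two edges of each short piece. One new edge joins its two source cuts, and the other joins its two target cuts. This is again a union of loops.

Along each edge of $\Gamma_j$, the difference of locations is known to within $K^j$. Choosing the new digit of one cut on a loop therefore leaves $O(1)$ choices for each further cut. Up to a factor $O(1)^s$, each loop costs at most $K$.

*Small loops.* Consider a loop of length at most four that involves no medium piece. Straight edges switch between source and target, and the edges of short pieces alone form no loop. So either the loop is a loop of $\Gamma$ of length two or four, or it has two straight edges and one or two short edges.

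We call the second kind a *site*. At a site, a long piece $P$ is followed by a long piece $P'$ in both the source and the target, with only short pieces between them. A site is *exceptional* if it has one short piece $Q$ in the source and one in the target, and $Q$ fails condition 1 of Definition A.7. This depends only on the type and on $j$.

*A site that is not exceptional costs $O(1)$.* Suppose two reduced rearrangements share the type and the digits known before step $j$. They then share $\delta=\delta(P)$ and $\delta'=\delta(P')$. Suppose that $P$ ends at $x$ in the first, and at or after $x+5K^j$ in the second.

The second rearrangement shows that $w_i=w_{i+\delta}$ on $(x,x+5K^j]$. The first shows that $w_i=w_{i+\delta'}$ on $(x+K^j,x+5K^j]$. The difference $\delta'-\delta$ is the length of the target gap between $P$ and $P'$ minus the length of the source gap, so $|\delta-\delta'|<2K^{j-1}$. Fact A.6 now forces $\delta=\delta'$.

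The two gaps thus have equal length, and each consists of one short piece. In the first rearrangement, the source piece $Q$ lies in $(x,x+K^j]$, so it satisfies conditions 2–4. It satisfies condition 1 because the site is not exceptional. So $Q$ is a relay, which is a contradiction. The end of $P$ is therefore confined to a window of width $5K^j$.

*Adding up.* At step $j$, let $m_j$ count the medium pieces. Among the loops with no medium piece, let $a_j$ count those of length two. Let $b_j$ count those of length four that are loops of $\Gamma$ or exceptional sites. At most $2m_j$ loops involve a medium piece, and at most $(2s-2a_j-4b_j)/5$ loops have length five or more. So step $j$ has at most

$$O(1)^s\,K^{\,3m_j+(2s+3a_j+b_j)/5}$$

outcomes. Let $c_1$ and $c_2$ count the loops of $\Gamma$ of lengths two and four. We have three bounds.

- $\sum_jm_j\le4s+2000$, since an interior piece is medium at no more than four steps.
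- $\sum_ja_j\le500c_1$. A loop of length two comes from an idle cut, which borders a tiny piece. That piece is long at fewer than 500 steps.
- $\sum_jb_j\le1000c_2+250s$. The piece $Q$ of an exceptional site is shorter than both its neighbors, so at most $s/2$ pieces ever play this role. If $Q$ is not tiny, it does so only for $j\ge502$. If $Q$ is tiny, it has a tiny neighbor and does so only for $j<500$.

The total exponent of $K$ is at most $462s+300c+6000$. The number of reduced rearrangements is therefore at most

$$s!\,O(1)^{s+1}(2T)^{0.462s+0.3c+6}.$$

Since $c\le s\le\log^3T$, the lemma follows for large $T$. ∎

**Lemma A.9 (Weighted Count of Symmetries).** *Let $k=2\lceil\log^2T\rceil$. Summing over the symmetries $\varphi$ for which $\tau_\varphi$ moves $s\le k+1$ points, we have*

$$\sum_\varphi T^{-(s+c)/2}(2k^2)^c\le T^8.$$

*Proof.* Give $\varphi$ its partition with no idle cuts. Draw an arrow $Q'\to Q$ when $Q$ is a relay and the image of $Q'$ is the slot of $Q$. Then $Q'\ne Q$, and the two pieces carry the same word. Distinct relays have distinct slots. So the arrows form disjoint cycles of relays and disjoint paths $Q_0\to Q_1\to\dots\to Q_p$ in which only $Q_0$ is not a relay. Let $r$ be the total number of relays and $y$ the number of cycles.

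Define a new rearrangement $\varphi'$ as follows. Send every relay to its own slot and erase its two cuts. For each path, send $Q_0$ to the old image of $Q_p$. This permutes the images of pieces carrying the same word, so $\varphi'$ is a symmetry. It has $s'=s-2r$ source cuts.

We next count its loops. For an arrow $Q'\to Q$, two edges of $\Gamma$ lead from the left target cut of $Q$ to the left target cut of $Q'$, through the left source cut of $Q$. The same holds on the right. A path of arrows thus gives two paths in $\Gamma$, which contract to the two new edges of $Q_0$. A cycle of arrows gives two whole loops, which disappear. Hence $c'=c-2y$.

The rearrangement $\varphi'$ is reduced. Each of its non-tiny pieces begins and ends with a non-tiny piece of $\varphi$, whose translation is unchanged. So no cut between two non-tiny pieces is idle. Its tiny pieces are the tiny non-relays of $\varphi$, and their images were images of tiny pieces under $\varphi$. A relay of $\varphi'$ would therefore already have been a relay of $\varphi$.

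We can recover $\varphi$ from $\varphi'$ and the following data:

- for each piece of $\varphi'$, the list, possibly empty, of starting positions of the relays on its path;
- for each cycle, the list of starting positions and the common length, which is at most $2\sqrt T$.

Each list has at most $k$ entries. Given the list lengths, the positions have at most $T^r$ possibilities. This exactly cancels the factor $T^{-r}$ in

$$T^{-(s+c)/2}=T^{-(s'+c')/2}\,T^{-r}\,T^{-y}.$$

By Lemma A.8, the sum is at most

$$(k+1)T^7\sum_{s',c',y\ge0}\big((k+1)T^{-0.03}\big)^{s'}\big(2k^2T^{-0.2}\big)^{c'}\big(8k^4(k+1)T^{-1/2}\big)^{y}\le T^8.\qquad∎$$

*Proof of Theorem 3.1(a).* We may take $d=\lceil(2+\eta)\sqrt T\rceil$. Apply Lemma A.5 with $\rho=\sqrt T$ and $k=2\lceil\log^2T\rceil$. For large $T$ it gives

$$\zeta(\tau)\le3d^2e^{-\eta k/4}\,T^{-(s+c)/2}(2k^2)^c.$$

By Lemma A.9, every $w\in S$ has $\Delta(w)\le3d^2e^{-\eta k/4}T^8\le T^{-10}$. Lemma A.4 completes the proof. ∎

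### A.5 Arbitrary Words

Let $R=\lceil\sqrt T\rceil$. We first treat $R$-free words with a cruder count, and then compress the longer repetitions.

**Lemma A.10.** *Theorem 3.1(b) holds when all words of $S$ are $R$-free.*

*Proof.* We count the symmetries of an $R$-free word with parameters $s\ge2$ and $c$. Fix the order of the images and the numbers $b_i=\lfloor|P_i|/R\rfloor\le R$ for $i<s$. Each source cut and each translation is then confined to a known set of $sR$ consecutive integers.

Consider an interior piece $P_i$. If $b_i\ge2s$, it contains a known interval of length at least $(b_i-s)R\ge b_iR/2$. By Fact A.6, its translation has at most $1+2sR/b_i$ values. If $b_i<2s$, it has at most $sR$ values. Both bounds are at most $3s^2R/(1+b_i)$.

Given the translations, one source cut on each loop of $\Gamma$ determines the symmetry. This costs $(sR)^c$. Summing over the orders and the $b_i$, the count is at most

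$$s!\,(R+1)\Big(\sum_{b=0}^R\frac{3s^2R}{1+b}\Big)^{s-1}(sR)^c\le\big(C_1s^3\sqrt T\log T\big)^{s+c}$$

for an absolute constant $C_1$.

Take $d=\lceil C_2k^5\sqrt T\log T\rceil$ and $\rho=d/4$. Lemma A.5 gives $\zeta(\tau)\le3d^2e^{-k/4}(4k^2/d)^{s+c}$, and only $s\le k+1$ contributes. For large $C_2$ we get

$$\Delta(w)\le3d^2e^{-k/4}\sum_{s,c\ge0}2^{-s-c}=12d^2e^{-k/4}.$$

This is at most $\varepsilon$ for an even $k=O(\log(T/\varepsilon))$. Now apply Lemma A.4. ∎

*Proof of Theorem 3.1(b).* Let $d_0$ be the dimension supplied by Lemma A.10. It does not depend on the alphabet.

*Compression.* A *run* of $w$ is an interval on which $w$ has some period $p$, and whose length is at least $Rp$. The maximal intervals in the union of all runs are the *blocks* of $w$. Replace each block by a new letter that names its contents, and call the result $\bar w$. This word is $R$-free: an $R$-th power in $\bar w$ would expand to a run of $w$, which lies inside a single block.

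The *class* of $w$ is the multiset of new letters in $\bar w$. The *weight* of a class is the pair consisting of the total length of its blocks and minus their number, ordered lexicographically. We need the following observation.

$(*)$ If a word $u$ has multiset of new letters $\kappa$ and expands to $w'$, then either $u=\bar w'$, or the class of $w'$ has larger weight than $\kappa$.

Indeed, each block is a union of runs, so the expanded letters lie inside the blocks of $w'$. If the total lengths agree, they fill those blocks. If the numbers also agree, they are those blocks.

*Lifting functions.* Let $G$ be a directed multigraph on $d$ vertices, with letters on its edges and a start vertex. Let $N_G(w)$ count the Eulerian trails from the start that spell $w$. Up to scaling, these functions are the coefficients of the monomials in the entries of $X_w$. So those with $n$ edges span $V_d(n)$.

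Suppose $G$ has $d_0$ vertices and its new letters form a class $\kappa$. We replace each edge that names a block $u$ by a gadget on fresh vertices.

Take a minimal cover of $u$ by runs. No position lies in three of them, so their periods sum to at most $2|u|/R$. Cut $u$ into consecutive segments, one inside each of these runs. Start with a path spelling $u$. Within a segment of period $p$, identify the heads of edges whose positions agree modulo $p$, except for the head of the last edge of $u$.

The fresh vertices of each segment are entered by one edge and left by one edge. They are visited cyclically, and all edges into a given fresh vertex carry the same letter. So every Eulerian trail crosses the gadget in one pass and spells $u$.

The resulting graph $G'$ has at most $d_1=d_0+2R$ vertices. Up to a positive constant, $N_{G'}(w')$ is the sum of $N_G$ over all words that expand to $w'$.

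*Triangularity.* Let $S_\kappa$ be the words of $S$ in class $\kappa$. Their compressions are distinct and have a common length. By Lemma A.10, at least $(1-\varepsilon)|S_\kappa|$ functions $N_G$ on $d_0$ vertices are linearly independent on these compressions. Each such $G$ has new letters $\kappa$.

By $(*)$, the lifted functions $N_{G'}$ are independent on $S_\kappa$, and they vanish on every other class of weight at most that of $\kappa$. When the classes are sorted by weight, the evaluation matrix is block triangular. Hence $\mathrm{rk}_{d_1}(S)\ge(1-\varepsilon)|S|$. ∎

### A.6 Above the Threshold

Let $p_{N,d}$ be the Plancherel probability that a diagram with $N$ boxes has at most $d$ rows. By the Robinson–Schensted correspondence, this is the probability that a uniform permutation has no increasing subsequence longer than $d$. Deuschel and Zeitouni (1999) show that for $d\le(2-\eta)\sqrt N$ and large $N$, it is at most $e^{-\gamma N}$, where $\gamma=\gamma(\eta)>0$.

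*Proof of Theorem 3.1(c).* Fix a word $\omega$, and let $G_\omega$ be its group of symmetries. The vectors $e_w$ of its anagrams are invariant under conjugation by $G_\omega$. By (1), the rank of these anagrams is at most the dimension of the $G_\omega$-invariants in $\mathbb R[S_N]/I_d$. That dimension is the average over $g\in G_\omega$ of

$$F(g)=\sum_{\lambda\text{ with at most }d\text{ rows}}\chi^\lambda(g)^2.$$

Each anagram class has $n!/|G_\omega|$ words. A permutation $g$ of $\{1,\dots,n\}$ with $\mathrm{cyc}(g)$ cycles is a symmetry of $q^{\mathrm{cyc}(g)}$ words. Summing over the classes gives

$$\mathrm{rk}_d(\Sigma^n)\le\frac1{n!}\sum_{g\in S_n}q^{\mathrm{cyc}(g)}F(g).$$

We bound $F$ in two ways. First, $F(g)\le F(\mathrm{id})=N!\,p_{N,d}$. Second, by column orthogonality, $F(g)$ is at most the order of the centralizer of $g$ in $S_N$. This is at most $N$ times the order of its centralizer in $S_n$.

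At most $n^{2r}$ permutations have $\mathrm{cyc}(g)=n-r$. They form at most $e^{3\sqrt r}$ conjugacy classes, since each class corresponds to a partition of $r$. Using $q\ge2$, we obtain

$$\frac{\mathrm{rk}_d(\Sigma^n)}{q^n}\le N\sum_{r\ge0}2^{-r}\min\big\{n^{2r}e^{-\gamma n},\,e^{3\sqrt r}\big\}.$$

Use the first bound for $r\le\gamma n/(4\log n)$ and the second for larger $r$. The total is $e^{-\Omega(n/\log n)}$. ∎

### A.7 Consequences for Language Models

*Proof of Theorem 3.2.* By Lemma 2.2, any set $S\subseteq\Sigma^n$ covered by $H$ has $\mathrm{rk}_d(S)\le|H|$.

For (a), take $T=\lfloor(1/4-\eta)d^2\rfloor+1$. For large $d$ we have $d\ge(2+\eta)\sqrt T$ and $T\ge2d$. Theorem 3.1(a) gives $|S|\le|H|/(1-T^{-10})\le(1+d^{-10})|H|$.

For (b), use Theorem 3.1(b) with $T=n+2$ and $\varepsilon=d^{-11}$.

For (c), Theorem 3.1(c) gives $\mathrm{rk}_d(\Sigma^n)\le\xi^2q^n$ for a suitable $c'_\eta$. A basis chosen among the $X_w$ covers everything. Among any $m+1$ prompts, at most $\mathrm{rk}_d(\Sigma^n)$ lie outside the span of the others. By exchangeability, $m$ independent uniform prompts fail to cover a fresh one with probability at most $\xi^2q^n/(m+1)$. This is at most $\xi$ for $m=\lceil\xi q^n\rceil$. ∎

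*Proof of Theorem 3.3.* On $\Sigma^n$, each logit of a multi-head ISAN of head dimension $d$ belongs to $V_d(n)$. Conversely, we may prescribe an element of $V_d(n)$ for every token and every $n<T$ at once. To see this, note that replacing each $A_z$ by $tA_z$ multiplies the output at length $n$ by $t^n$. Combining $T$ distinct values of $t$ isolates any one length below $T$.

(a) Let $d=\lceil(2+\eta)\sqrt T\rceil$. For each $n<T$, list the $T^{1/1000}$-free words of length $n$ in decreasing order of probability under $M$. Keep $w$ if $X_w$ is independent of its predecessors. By Theorem 3.1(a), at most $T^{-10}i$ of the first $i$ words are discarded, for every $i$. By summation by parts, the discarded words have total probability at most $T^{-10}$.

The space $V_d(n)$ interpolates every function on the kept words. So some multi-head ISAN has exactly the logits of $M$ on every kept prefix. We can couple the two models to agree until $M$ produces a prefix that was not kept.

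A union bound over starting positions and periods shows that a sample fails to be $T^{1/1000}$-free with probability at most $T^2\beta^{T^{1/1000}-1}$. The total variation is at most this quantity plus $T^{-9}$, which is less than $1/T$ for large $T$.

(b) Run the same argument on all words, using Theorem 3.1(b) with error $\varepsilon/T$.

(c) Let $n=T-1$ and $d=\lfloor(2-\eta)\sqrt T\rfloor$. By Theorem 3.1(c), $\dim V_d(n)=o(2^n)$. The classifiers $\mathbf 1[g>0]$ with $g\in V_d(n)$ have VC dimension at most $\dim V_d(n)$. By the Sauer–Shelah lemma there are $\exp(o(2^n))$ of them. Hoeffding's inequality and a union bound give a labeling $y:\{0,1\}^n\to\{0,1\}$ that disagrees with each of them on at least $45\%$ of the words.

Let $M$ output a uniform $w\in\{0,1\}^n$, followed by $y(w)$ with probability $0.9$ and by the other bit otherwise. Let $M'$ be any multi-head ISAN of head dimension at most $d$. The difference of its two logits lies in $V_d(n)$. So on at least $45\%$ of the words, it gives $y(w)$ conditional probability at most $1/2$. Each such word contributes at least $0.8\cdot2^{-n}$ to $\|M-M'\|_1$, whatever probability $M'$ gives to $w$ itself. The total variation is therefore at least $0.4\cdot0.45>1/6$. ∎
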